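\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[letterpaper,margin=1.25in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\D}{\mathcal D}
\newcommand{\ttc}{\varphi^{\mathrm{ttc}}}

\title{The domains on which individual and pair rationality characterize top trading cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{EYb} show that individual rationality and pair rationality characterize top trading cycles (TTC) when preferences are single-dipped. We find all common domains of strict preferences on which this characterization holds. They are the best-restricted domains: among any three objects, one is never ranked best. We then add strategy-proofness. Among domains in which no three objects can be ranked in all six ways, the answer does not change. For general domains, a weakening of the top-two condition of \citet{GT} is sufficient, but deciding whether the three axioms characterize TTC is coNP-hard. The hardness result comes from an exact criterion for a class of domains that exclude a sparse set of pairs of first and second choices.
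\end{abstract}

\section{Introduction}

On the unrestricted domain of strict preferences, \citet{EYa} characterize top trading cycles (TTC) by strategy-proofness (SP), individual rationality (IR), and pair rationality (PR).\footnote{TTC is due to Gale and appears in \citet{SS}. The three axioms are the counterparts of those that characterize deferred acceptance in \citet{AB}.} In a sequel, \citet{EYb} examine two restricted domains. Single-peaked preferences leave room for other rules. With single-dipped preferences, IR and PR alone single out TTC.

We ask what property of a domain accounts for these findings. We allow any domain of strict preferences that is common to all agents.

Our main result is that IR and PR characterize TTC if and only if the domain is \emph{best-restricted}: every triple of objects has a member that is never ranked best in the triple (Theorem~\ref{thm:main}). Adding SP gives no further domains unless some triple can be ranked in all six ways (Proposition~\ref{prop:triple} and Corollary~\ref{cor:nofree}). The single-dipped and single-peaked results just mentioned are both special cases. With SP, we also give a sufficient condition that covers the unrestricted domain and every best-restricted domain (Proposition~\ref{prop:toptwo}). We do not classify all domains under SP. We show instead that no polynomial-time test can do so unless $\mathrm P=\mathrm{NP}$ (Corollary~\ref{cor:hard}). The reason is that, in a class of nearly unrestricted domains, a second rule exists exactly when the excluded pairs of first and second choices form a certain cyclic pattern that misses at most one object (Theorem~\ref{thm:skip}).

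Apart from \citet{EYb}, the closest work is \citet{GT}, which concerns the efficiency-based characterizations of TTC by \citet{Ma} and \citet{Ekici}. These were known to fail for single-peaked preferences \citep{Bade} and to hold for single-dipped preferences \citep{Tamura,HZ}. Goel and Tamura prove that they hold exactly under the \emph{top-two condition}: within every set of objects, any two objects that can each be ranked first can be ranked first and second, in either order. The answer for PR is different. Their condition neither implies nor follows from best-restrictedness, and it is not necessary when SP is added. We borrow two of their constructions, as noted below. Finally, \citet{EYc} restrict who may trade with whom, rather than preferences, and tie uniqueness under a first-choice version of PR to the absence of even holes in the exchange graph.

\section{Model}

There are $n$ agents and $n$ objects, and each agent owns one object. We give an agent and her endowment the same label, so $N=\{1,\ldots,n\}$ denotes both sets. A \emph{domain} $\D$ is a nonempty set of strict orders over the objects. At a profile $P\in\D^n$, agent $i$ has the order $P_i$, with weak part $R_i$. An order \emph{begins with} $(a,b,\ldots)$ if it ranks $a$ first, $b$ second, and so on. An allocation is a bijection $\mu:N\to N$ from agents to objects. A rule $\phi$ on $\D$ maps each $P\in\D^n$ to an allocation, in which agent $i$ receives $\phi_i(P)$.

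A rule satisfies \emph{strategy-proofness (SP)} if $\phi_i(P)\,R_i\,\phi_i(P_i',P_{-i})$ for all $P\in\D^n$, $i\in N$, and $P_i'\in\D$.

An allocation $\mu$ satisfies \emph{individual rationality (IR)} at $P$ if $\mu(i)\,R_i\,i$ for all $i$. Distinct agents $i$ and $j$ \emph{block} $\mu$ if $j\,R_i\,\mu(i)$ and $i\,R_j\,\mu(j)$, with at least one comparison strict. The allocation satisfies \emph{pair rationality (PR)} at $P$ if no pair blocks it. A rule satisfies IR or PR if its allocation does so at every profile.

A \emph{top cycle} at $P$ is a cyclic sequence of distinct agents, possibly a single agent, each of whom ranks the next one's endowment first. An allocation \emph{executes} the cycle if all its members receive their first choices. The rule \emph{top trading cycles}, written $\ttc$, executes all top cycles, removes their members together with their endowments, and repeats on the remaining market. We use the standard facts that its outcome does not depend on the order in which cycles are removed, that it satisfies SP \citep{Roth}, and that it selects the strict core and hence satisfies IR and PR \citep{RP}. A list of axioms \emph{characterizes TTC on $\D$} if no other rule on $\D$ satisfies them all.

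For nonempty $X\subseteq N$, let $\D_X$ be the set of restrictions to $X$ of the orders in $\D$. We regard it as a domain for the market formed by the agents in $X$ and their endowments. Let $T(X)$ be the set of objects ranked first by some order in $\D_X$. A triple $Y$ of objects is \emph{contested} if $T(Y)=Y$, and \emph{free} if $\D_Y$ contains all six orders. The domain is \emph{best-restricted} if no triple is contested. This is the ``not best'' case of the value restriction of \citet{Sen}. Any three members of $T(X)$ form a contested triple, so $\D$ is best-restricted if and only if $|T(X)|\le2$ for all $X$.

\section{Results}

We begin with a lemma that lets us build counterexamples in a market with exactly three possible first choices. Its way of extending a rule to the whole market is that of \citet{GT}.

\begin{lemma}\label{lem:lift}
For every contested triple $Y$, there is a set $X\supseteq Y$ with $T(X)=Y$ and the following property. If a rule on $\D_X$ other than TTC satisfies IR and PR, then so does a rule on $\D$ other than TTC. The same holds for SP, IR, and PR.
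\end{lemma}

\begin{proof}
Start from $X=N$ and, as long as $T(X)\setminus Y$ is nonempty, delete one of its members from $X$. At the end, each order's best object in $X$ is its best object in $Y$, so $T(X)=T(Y)=Y$. Each deleted object is ranked above all of $X$ by some order in $\D$.

Call a profile \emph{separated} if every agent outside $X$ ranks her endowment above all of $X$. Such profiles exist, and the agents in $X$ cannot affect whether a profile is separated. At a separated profile, TTC can clear the agents outside $X$ among themselves first, and it then runs on the market $X$.

Let $\psi$ be the given rule on $\D_X$. Let $\phi$ agree with TTC, except that at separated profiles the agents in $X$ are assigned by $\psi$, using their orders restricted to $X$. Then $\phi\ne\ttc$, and $\phi$ satisfies IR. At a separated profile, no pair inside $X$ blocks, by PR of $\psi$, and no pair outside $X$ blocks, by PR of TTC. No mixed pair blocks, since an agent outside $X$ prefers her assignment to all of $X$. So $\phi$ satisfies PR. Finally, agents outside $X$ always receive their TTC assignments, and an agent in $X$ faces either $\psi$ for all her reports or TTC for all her reports. Hence $\phi$ satisfies SP if $\psi$ does.
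\end{proof}

In the single-peaked domain, every triple is contested and none is free. One such triple is enough to defeat the characterization, whatever the rest of the domain looks like.

\begin{proposition}\label{prop:triple}
If some triple is contested but not free, then a rule on $\D$ other than TTC satisfies SP, IR, and PR.
\end{proposition}

\begin{proof}
Label the triple so that no order ranks it as $2\succ3\succ1$. By Lemma~\ref{lem:lift}, we may assume $T(N)=\{1,2,3\}$. Call $P$ \emph{special} if $(1,2,3)$ is a top cycle. For special $P$, obtain $\widehat P$ by moving object $1$ to the bottom of agent $3$'s order, and let $\phi(P)=\ttc(\widehat P)$.\footnote{The profile $\widehat P$ need not lie in $\D^n$. \citet{GT} also run TTC after demoting objects. Their rule breaks up a top cycle of two agents and therefore violates PR.} Elsewhere let $\phi(P)=\ttc(P)$. At special profiles, IR of TTC at $\widehat P$ implies that agent $3$ does not receive object $1$. Thus $\phi\ne\ttc$.

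\medskip\noindent\textbf{Individual rationality.}
At a special profile, each agent compares her assignment with her endowment in the same way under $P$ and $\widehat P$. So IR is inherited from TTC.

\medskip\noindent\textbf{Pair rationality.}
At a special profile, a blocking pair other than $\{1,3\}$ would also block $\ttc(\widehat P)$ at $\widehat P$. Agent $1$ ranks object $2$ first, so she prefers object $1$ to object $3$. By IR, she prefers her assignment to object $3$, so $\{1,3\}$ does not block either.

\medskip\noindent\textbf{Strategy-proofness.}
By SP of TTC, no deviation between two nonspecial profiles is profitable. The same holds between two special profiles; for agent $3$, note that neither outcome is object $1$. The remaining deviations are by an agent $i\in\{1,2,3\}$ when the other two rank their successors first. Take indices modulo $3$. If $i$ does not report $i+1$ first, she reports $i$ or $i-1$ first, belongs to a top cycle, and receives that object. So if the truthful profile is nonspecial, she already has her first choice. If it is special, leaving the special profiles gives her $i$ or $i-1$. The former is no improvement by IR. The latter is no improvement by PR, since agent $i-1$ ranks object $i$ first.
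\end{proof}

Without SP, any contested triple defeats the characterization, and nothing else does.

\begin{theorem}\label{thm:main}
IR and PR characterize TTC on $\D$ if and only if $\D$ is best-restricted.
\end{theorem}

\begin{proof}
\textbf{Sufficiency.} This direction follows the argument of \citet{EYb}. Let $\mu$ satisfy IR and PR at $P$. Suppose $\mu$ agrees with TTC on all agents removed before some round, and let $X$ be the set of remaining agents. Then $\mu(X)=X$. Every cycle of this round lies in $T(X)$, so it has one or two members. These agents receive their favorite objects in $X$ under $\mu$, by IR in the first case and by PR in the second. By induction, $\mu=\ttc(P)$.

\medskip\noindent\textbf{Necessity.} Let $Y=\{1,2,3\}$ be contested, with indices modulo $3$. By Lemma~\ref{lem:lift}, we may assume $T(N)=Y$. It suffices to find one profile at which an allocation other than TTC's satisfies IR and PR.

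For $t\in Y$, fix an order $Q^t\in\D$ that ranks $t$ first, and let $s(t)$ be its second choice. Either $s$ takes a value outside $Y$, or it has a cycle of length two or three in $Y$. After relabeling $Y$, one of the following cases applies.
\[
\begin{array}{l|c|l}
\text{case} & S & \text{assignments of the agents in }S\\ \hline
s(1)=d\notin Y & Y\cup\{d\} & 1\mapsto2,\quad 2\mapsto3,\quad 3\mapsto d,\quad d\mapsto1\\
s(1)=2,\ s(2)=1 & Y & 1\mapsto1,\quad 2\mapsto3,\quad 3\mapsto2\\
s(t)=t-1\text{ for all }t & Y & 1\mapsto1,\quad 2\mapsto2,\quad 3\mapsto3
\end{array}
\]
Give each $i\in Y$ the order $Q^{i+1}$. In the first case give $d$ the order $Q^1$. Choose the other orders arbitrarily. Let $\mu$ assign $S$ as in the table and run TTC on the market $N\setminus S$. Although $(1,2,3)$ is a top cycle, $\mu(3)\ne1$, so $\mu$ is not the TTC allocation.

Each agent in $S$ receives her first or second choice, and her first choice is the endowment of another member of $S$. Hence $\mu$ satisfies IR, and no member of $S$ blocks with an agent outside $S$. No pair outside $S$ blocks, by PR of TTC. In a blocking pair inside $S$, an agent who gains strictly must be some $i\in Y$ with $\mu(i)\ne i+1$, and her partner must be $i+1$. Since object $i$ is not the partner's first choice, blocking requires $\mu(i+1)=i$. In the table this happens only in the second case with $i=2$, and there $\mu(2)=3$. So $\mu$ satisfies PR.
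\end{proof}

The single-dipped domain is best-restricted, because the middle one of three objects is never the best of them. Theorem~\ref{thm:main} also covers domains that are not single-dipped on any line. For example, take the orders $1\succ2\succ3\succ4$ and $3\succ2\succ1\succ4$. A line would need $1$ and $3$ at its ends and $2$ next to both, leaving no place for $4$. As another example, let $\D$ consist of all orders that respect a given partial order of quality. Then IR and PR characterize TTC exactly when no three objects are pairwise incomparable.

Proposition~\ref{prop:triple} and Theorem~\ref{thm:main} together give the following.

\begin{corollary}\label{cor:nofree}
If $\D$ has no free triple, then SP, IR, and PR characterize TTC on $\D$ if and only if $\D$ is best-restricted.
\end{corollary}

We turn to domains that may have free triples. The next lemma reduces uniqueness to the first round of TTC.

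\begin{lemma}\label{lem:reduce}
Suppose SP, IR, and PR characterize TTC on $\D_X$ for every nonempty $X\subsetneq N$. If a rule $\phi$ on $\D$ satisfies these axioms and executes every top cycle at every profile, then $\phi=\ttc$.
\end{lemma}

\begin{proof}
Fix $P$, and let $X$ be the set of agents in no top cycle. We may assume $X\neq\emptyset$. For each $i\in X$, choose an extension in $\D$ of every order in $\D_X$, taking $P_i$ as the extension of its own restriction. Hold the other agents' reports at $P$. Their cycles are executed whatever the agents in $X$ report. Applying $\phi$ to the chosen extensions therefore defines a rule on $\D_X$. It inherits the three axioms, so it is TTC. Hence $\phi(P)=\ttc(P)$.
\end{proof}

Suppose now that $\phi$ satisfies SP, IR, and PR but fails to execute some top cycle at some profile. As in \citet{Ekici}, take a shortest such cycle over all profiles, and label it $C=(1,\ldots,m)$. By IR and PR, $m\ge3$. We also write $C$ for its set of members, with indices modulo $m$. Agents in $C$ are \emph{insiders}, and the others are \emph{outsiders}. At a profile where $C$ is a top cycle, object $t\in C$ is \emph{diverted} if agent $t-1$ does not receive it. Such a profile is \emph{bad} if some object is diverted.

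For distinct $t,u\in C$ and an outsider $d$, we define three kinds of \emph{links}.
\begin{itemize}
\item A \emph{direct link} $t\to u$: agent $t-1$'s order begins with $(t,u)$.
\item A \emph{relay link} $t\to u$ through $d$: agent $t-1$'s order begins with $(t,d,u)$, and $d$'s order begins with $(u,d)$.
\item A \emph{swap link} $t\to t-1$ through $d$: agent $t-1$'s order begins with $(t,d)$, and $d$ ranks $t-1$ first.
\end{itemize}

\begin{lemma}\label{lem:links}
At every profile where $C$ is a top cycle, the following hold for $t\in C$.
\begin{enumerate}
\item[(i)] If $t$ is diverted, it stays diverted when agent $t-1$ switches to another order that ranks $t$ first.
\item[(ii)] Agent $t-1$ weakly prefers her assignment to every object in $C\setminus\{t\}$.
\item[(iii)] If $t$ is diverted and there is a link $t\to u$, then $u$ is diverted. If the link is direct, agent $t-1$ receives $u$. If it is a swap link through $d$, agents $t-1$ and $d$ receive each other's endowments.
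\item[(iv)] If a chain of links leads from $t$ to $t+1$, then agent $t+1$ does not receive $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from SP. For (ii), let $u\in C\setminus\{t\}$. By copying the order of agent $u-1$, agent $t-1$ ranks $u$ first and closes a top cycle shorter than $C$. This cycle is executed, so SP gives (ii).

For (iii), a direct link gives agent $t-1$ object $u$, by (ii). A relay link gives her $d$ or $u$, and if she receives $d$, then IR gives $u$ to agent $d$. With a swap link, agents $t-1$ and $d$ block unless they receive each other's endowments. In every case $u$ goes to someone other than agent $u-1$.

For (iv), suppose agent $t+1$ receives $t$. Since $m\ge3$, object $t$ is diverted, and by (iii) so is $t+1$. Then agents $t$ and $t+1$ block.
\end{proof}

If $t$ is diverted, to \emph{move} from $t$ to $u$ means to change agent $t-1$'s report so as to create a link $t\to u$. By (i) and (iii), both $t$ and $u$ are diverted afterward. Links that start at other objects are unaffected.

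Three moves yield a sufficient condition. It is the top-two condition, imposed only on sets with at least three possible first choices.

\begin{proposition}\label{prop:toptwo}
Suppose that, whenever $|T(X)|\ge3$ and $a,b\in T(X)$ are distinct, some order in $\D_X$ begins with $(a,b)$. Then SP, IR, and PR characterize TTC on $\D$.
\end{proposition}

\begin{proof}
The hypothesis passes to every $\D_X$. By induction on $n$ and Lemma~\ref{lem:reduce}, it suffices to rule out a cycle $C$ as above. Since $C\subseteq T(N)$ and $m\ge3$, every direct link can be created. From a diverted object $t$, move by direct links to $t+1$, then to $t+2$, and then to $t$. Agent $t+1$ now receives $t$ while the link $t\to t+1$ is still present. This contradicts Lemma~\ref{lem:links}(iv).
\end{proof}

We next settle a class of domains that lies between Propositions~\ref{prop:triple} and~\ref{prop:toptwo}. Let $H$ be a set of ordered pairs of distinct objects, viewed as a directed graph on $N$. Call $H$ \emph{sparse} if all its in-degrees and out-degrees are at most two and it has no directed cycle of length less than $12$. Call $\D$ an \emph{$H$-domain} if, for all distinct $a,b,c,d$, some order in $\D$ begins with $(a,b,c,d)$ exactly when $(a,b)\notin H$. One example is the set of all orders whose first two choices do not form a pair in $H$.

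A \emph{skip cycle} is a cyclic sequence $(i_1,\ldots,i_m)$ of $m\ge3$ distinct agents with $(i_{k+2},i_k)\in H$ for every $k$. In words, no member can rank her successor's endowment first and her predecessor's second.

\begin{theorem}\label{thm:skip}
Let $n\ge45$, let $H$ be sparse, and let $\D$ be an $H$-domain. Then SP, IR, and PR characterize TTC on $\D$ if and only if there is no skip cycle of length $n-1$ or $n$.
\end{theorem}

\begin{proof}
We use the following consequence of the degree bound.
\begin{itemize}
\item[$(*)$] If $x,y\in B\subseteq C\subseteq N$, with $|B|\le7$ and $|C|\ge12$, then some $p\in C\setminus B$ has $(x,p)\notin H$ and $(p,y)\notin H$.
\end{itemize}

\noindent\textbf{A second rule.}
Let $C=(1,\ldots,m)$ be a skip cycle with $m\ge n-1$. If $m=n-1$, call the remaining agent $d$; otherwise ignore all references to $d$. The \emph{claimant} of object $t\in C$ is agent $t-1$, and the claimant of object $d$ is agent $d$.

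Let $\phi=\ttc$ at profiles where $C$ is not a top cycle. Where it is, let $s(t)$ be the second choice of agent $t-1$ for $t\in C$, and let $s(d)$ be the first choice of $d$. Call an object $t$ a \emph{root} if, for every $x\in N$, the sequence $x,s(x),s(s(x)),\ldots$ contains $t$. Whether $t$ is a root does not depend on $s(t)$. If there are roots, they form the unique cycle of $s$, so $s$ permutes them. Let $\phi$ give the claimant of $t$ the object $s(t)$ if $t$ is a root, and the object $t$ otherwise. This is an allocation.\footnote{As in the three-agent rule of \citet{EYb}, the other agents' reports determine whether a member of the cycle receives her first or her second choice.}

To see that $\phi\ne\ttc$, fix $r\in C$. By $(*)$, every other $t\in C$ has a path to $r$ inside $C$ that uses no pair in $H$. Choose the reports so that $s(t)$ is the next object on a shortest such path and $s(d)=r$. Then $r$ is a root, so $C$ is not executed.

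\medskip\noindent\textbf{Individual and pair rationality.}
We need only consider profiles where $C$ is a top cycle. Each agent in $C$ receives one of her top two objects and does not rank her endowment first. Agent $d$ receives her first choice or her endowment. So IR holds.

Suppose $i$ and $j$ block, with $i$ gaining strictly. If $i\in C$, then $j=i+1$, and $j$'s order must begin with $(i+2,i)$. This pair is in $H$, a contradiction. If $i=d$, then $j\in C$ does not rank $d$ first, so $j$ must be receiving $d$. Then $d$ is a root, and agent $d$ already has her first choice. So PR holds.

\medskip\noindent\textbf{Strategy-proofness.}
Agent $d$ cannot affect whether $C$ is a top cycle or whether $d$ is a root. Given the others' reports, she therefore always faces TTC, always receives her reported first choice, or always keeps her endowment.

Now let $i\in C$. Suppose that another member of $C$ does not rank her successor first, or that $d$ ranks her own endowment first. Then $\phi$ agrees with TTC for every report of $i$. Otherwise, following first choices from any agent leads to $i$. If $i$ reports some $x\ne i+1$ first, TTC is used and gives her $x$. If she reports $i+1$ first, she receives it unless it is a root, and that does not depend on the rest of her report. So when truth-telling fails to give her her first choice, it gives her her second, and no report gives her the first.

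\medskip\noindent\textbf{The converse.}
Let $\phi\ne\ttc$ satisfy the three axioms. Take $X\subsetneq N$, distinct $a,b\in X$, and $x\notin X$. Since $H$ has no cycle of length two, some order in $\D$ begins with $(a,x,b)$ or $(x,a,b)$. Thus Proposition~\ref{prop:toptwo} applies to every proper submarket. By Lemma~\ref{lem:reduce}, $\phi$ fails to execute some top cycle. Let $C=(1,\ldots,m)$ be a shortest one, as in Lemma~\ref{lem:links}. We show in four steps that $C$ is a skip cycle with at most one outsider. Below, an agent \emph{reports} $(a,b,\ldots)$ if she switches to an order in $\D$ that begins this way.

\medskip\noindent\textbf{Step 1: Controlling outsiders' first choices.}
Call an outsider $d$ \emph{active} if every bad profile can be turned, by changing only insiders' reports, into a bad profile at which an insider receives $d$. We claim that, after we set aside at most one active outsider, and none if $m\ge4$, any specification of first choices in $C$ for the other active outsiders is met at some bad profile.

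Given distinct outsiders $f_1,\ldots,f_k$, let $L_j=C\cup\{f_1,\ldots,f_j\}$, with $L_0=C$. Call a profile \emph{layered} if $C$ is a top cycle and each $f_j$ ranks only objects of $L_{j-1}$ above her endowment. If $C$ is executed at a layered profile, IR forces $f_1,\ldots,f_k$ in turn to keep their endowments. So a layered profile is bad whenever some $f_j$ does not keep hers. Choose a longest sequence, possibly empty, that has a bad layered profile.

Every active $d$ lies in $L_k$. If not, change the insiders' reports at a bad layered profile so that an insider receives $d$. Then some agent $f\notin L_k$ receives an object $x\in L_k$. If $(x,f)\notin H$, let $f$ report $(x,f)$. Otherwise the degree bound and $|L_k|\ge3$ give $y\in L_k\setminus\{x\}$ with $(x,y)\notin H$, and we let $f$ report $(x,y,f)$. By SP, she still receives $x$. The new profile is layered for $f_1,\ldots,f_k,f$ and is bad, contradicting the choice of the sequence.

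Now let $d=f_j$ be active with $|L_{j-1}|\ge4$. This excludes only $f_1$, and only if $m=3$. Let $u\in C$ be the first choice specified for $d$. At a bad layered profile, change the insiders' reports so that an insider receives $d$. By IR, agent $d$ receives some $x\in L_{j-1}$. Choose $y\in L_{j-1}\setminus\{u\}$ with $(u,y)\notin H$, and let $d$ report $(u,y,x,d)$, omitting $x$ if $x\in\{u,y\}$. By SP, she receives $u$, $y$, or $x$. The profile is again layered and bad, and no other outsider's report has changed. Treating the active outsiders one at a time proves the claim.

\medskip\noindent\textbf{Step 2: $m\ge12$.}
Suppose $m\le11$. At least $n-3m\ge m+1$ outsiders $d$ satisfy $(t,d)\notin H$ for all $t\in C$. Each of them is active. To see this, start from any bad profile, with $t$ diverted, and let agents $t-1$, $t$, and $t+1$ successively report
\[
(t,d,t+1),\qquad(t+1,d,t+2),\qquad(t+2,d,t),
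\]
stopping as soon as an insider receives $d$. By Lemma~\ref{lem:links}(i) and (ii), each of these agents receives her second or third choice upon switching, so every profile reached is bad. If we never stop, then at the last profile agent $t+1$ receives $t$. Hence $t$ is diverted and agent $t-1$ receives $t+1$. Then agents $t$ and $t+1$ block, which is impossible.

By Step 1, there are distinct outsiders $d_1,\ldots,d_m$ of this kind and a bad profile at which each $d_u$ ranks $u$ first. From a diverted object $t$, move to $t-1$ by a swap link through $d_{t-1}$. This outsider receives $t-1$. By SP, she still does after reporting $(t-1,d_{t-1})$, so $t-1$ remains diverted. After $m$ repetitions, we have a bad profile at which the order of every $d_u$ begins with $(u,d_u)$. We can now move between any two objects of $C$ by a relay link.

Some $t\in C$ has $(t+2,t)\notin H$, since otherwise $H$ would have a directed cycle of length at most $m$. Move by relay links to $t$, then to $t+1$, and then to $t+2$. Finally, move to $t$ by a direct link. Agent $t+1$ receives $t$, contradicting Lemma~\ref{lem:links}(iv).

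\medskip\noindent\textbf{Step 3: $C$ is a skip cycle and all outsiders are active.}
By Step 2 and $(*)$, we can pass from a diverted object to any other object of $C$ in two moves by direct links. We call this a \emph{walk}.

Fix $t\in C$. From any bad profile, walk to $t$ if it is not already diverted. Then walk to $t+1$ and on to $t+2$, using distinct intermediate objects outside $\{t,t+1,t+2\}$. Now $t+2$ is diverted, and a chain of links leads from $t$ to $t+1$. Both facts persist under any report of agent $t+1$ that ranks $t+2$ first. If $(t+2,t)\notin H$, she can report $(t+2,t)$ and receives $t$, contrary to Lemma~\ref{lem:links}(iv). As $t$ was arbitrary, $C$ is a skip cycle.

Given an outsider $d$, carry out the same construction for some $t$ with $(t+2,d)\notin H$, and let agent $t+1$ report $(t+2,d,t)$. By Lemma~\ref{lem:links}(ii) and (iv), she receives $d$. So $d$ is active.

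\medskip\noindent\textbf{Step 4: There is at most one outsider.}
A \emph{loop} consists of direct links $x\to p\to x+1$ and a swap link $x+1\to x$. If a loop is present, no object of $C$ outside it is diverted. Otherwise, walk from such an object to $x$, using an intermediate object outside the loop. The loop stays intact, and an insider receives the diverted object $x$. But then $p$ and $x+1$ are diverted, so the swap link gives $x$ to an outsider, a contradiction.

Suppose $d$ and $e$ are distinct outsiders. Choose $w,u,v\in C$, in this order, so that $W=\{w,w+1,u,u+1,v,v+1\}$ has six elements and $H$ contains none of
\[
(w+1,e),\ (w,d);\qquad (u,e),\ (u+1,e),\ (u,w);\qquad (v,e),\ (v+1,d).
\]
These requirements exclude at most $4$, $9$, and $10$ values, respectively, so the choice is possible. By Steps 1 and 3, there is a bad profile at which $d$ ranks $v$ first and $e$ ranks $u$ first. After a walk, we may assume that $u+1$ is diverted. We now make the following changes. By $(*)$, all intermediate objects can be taken outside $W$ and, once $p$ has been chosen in (b), different from $p$.
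\begin{enumerate}
\item[(a)] Move to $u$ by a swap link through $e$, so that $e$ receives $u$. Let $e$ report $(u,e)$.
\item[(b)] Walk from $u$ to $w$, and then from $w$ to $w+1$ through an intermediate object $p$. Move from $w+1$ to $u$ by a relay link through $e$.
\item[(c)] Walk from $u$ to $u+1$. Move to $u$ by a swap link through $e$, so that $e$ receives $u$. Let $e$ report $(u,w,d)$.
\item[(d)] Walk from $u$ to $v$, and then from $v$ to $v+1$ through an intermediate object $q$. Move to $v$ by a swap link through $d$, so that $d$ receives $v$. Let $d$ report $(v,e)$.
\end{enumerate}
Whenever an outsider changes her report here, she is receiving her first choice and keeps it first. By SP, she still receives it, so it remains diverted.

At the resulting profile, $v,q,v+1$ form a loop and $v$ is diverted. By Lemma~\ref{lem:links}(iii), agent $v$ receives $d$. The objects $u$ and $w$ lie outside the loop, so they are not diverted. Thus $e$ receives none of her top three objects $u,w,d$. By SP, no report gives her any of them.

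Let $e$ now report $(w,d)$. She receives neither object, so she prefers $d$ to her assignment. By PR, agent $d$ strictly prefers her own assignment to $e$, which means that she receives $v$. So $v$ is diverted. But the direct links $w\to p\to w+1$ from (b) are intact, agent $w$'s order still begins with $(w+1,e)$, and $e$ now ranks $w$ first. Hence $w,p,w+1$ form a loop that does not contain $v$. This contradiction shows that $m\ge n-1$.
\end{proof}

In the domains of Theorem~\ref{thm:skip}, every triple is free, as the start of the converse shows. Neither proposition therefore has a converse. If $H$ is a single pair, the three axioms characterize TTC although the hypothesis of Proposition~\ref{prop:toptwo} fails. If $n$ is odd and $H$ is a directed cycle through all objects, they do not, although Proposition~\ref{prop:triple} does not apply.

Our last result explains why the gap between the two propositions has no simple resolution. It contrasts with the efficiency-based characterizations, for which the top-two condition can be checked in polynomial time.\footnote{Suppose the condition fails for $(a,b)$ in $X$, where $Q$ ranks $a$ first in $X$ and $Q'$ ranks $b$ first in $X$. Then it also fails in the set of all objects that are weakly below $a$ in $Q$ and weakly below $b$ in $Q'$. There are at most $n^2|\D|^2$ such sets.}

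\begin{corollary}\label{cor:hard}
Given a domain as an explicit list of orders, it is coNP-hard to decide whether SP, IR, and PR characterize TTC on it. This holds even among domains for which they characterize TTC in every proper submarket.
\end{corollary}

\begin{proof}
\citet{Plesnik} shows that it is NP-complete to decide whether a directed graph with all in-degrees and out-degrees at most two has a Hamiltonian cycle. Let $J$ be such a graph on $k\ge2$ vertices. Replace each vertex by a directed path on $12$ vertices, with incoming arcs attached to its start and outgoing arcs to its end. The resulting graph $J'$ is Hamiltonian if and only if $J$ is, and the length of each of its directed cycles is a multiple of $12$. Let $H$ consist of two disjoint copies of $J'$. It is sparse and has $n=24k\ge48$ vertices. Listing one order for each admissible beginning $(a,b,c,d)$ produces an $H$-domain with at most $n^4$ orders. As shown in the proof of Theorem~\ref{thm:skip}, the axioms characterize TTC in each of its proper submarkets.

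A skip cycle of the odd length $n-1$ would give a directed cycle of that length in $H$, which is impossible. A skip cycle of the even length $n$ is an interleaving of two disjoint directed cycles of $H$, each of length $n/2$ and traversed backward. Two such cycles exist if and only if $J'$ is Hamiltonian. By Theorem~\ref{thm:skip}, the axioms characterize TTC if and only if $J$ is not Hamiltonian.
\end{proof}

\end{document}
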